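# Showrooms that Reveal Private Fit: An Additive Approximation Scheme for Factorial Catalogs with Small Feature Classes, and None for Features Trees under ETH

Claude

*Autonomous unpublished manuscript*

**Problem Definition:** A retailer sells its whole catalog online and displays some products in a physical store. A customer who sees a feature learns how well it fits her, and revises her utility for every product with that feature. The retailer chooses the display to maximize expected revenue. **Academic/Practical Relevance:** The two leading feature-based models, the factorial catalog and the features tree, assume that all customers react alike to a feature. We study both with private reactions. **Methodology:** Each feature has an independent random multiplier with an arbitrary finite distribution. Given her multipliers, a customer follows the multinomial logit model. Our main tool is an efficiently computable cover for the distributions of sums of independent random vectors. **Results:** For factorial catalogs with any number of feature classes of at most logarithmic size, we give a polynomial-time approximation scheme when all customers buy online. Its error is $\epsilon$ times the largest product revenue. The scheme extends to in-store purchases if the display consists of a fixed number of products or of disjoint factorial blocks. Under the Exponential Time Hypothesis (ETH), features trees admit no such scheme. We also show that the additive error and the exponential dependence on class size are unavoidable under standard complexity assumptions. **Managerial Implications:** The computational advantage of organizing products in a tree depends on customers reacting alike, and private fit can reverse it.

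Key words: assortment optimization; omnichannel retailing; fit uncertainty; random-coefficients logit

## 1. Introduction

Customers visit showrooms to learn things that a website cannot tell them. One customer finds that a firm cushion suits her, while another rules it out. Each then applies what she has learned to every sofa with that cushion, including sofas sold only online. By choosing what to display, the retailer chooses what its customers learn about their own tastes.

Two models describe how a display affects online demand through shared features. Dzyabura and Jagabathula (2018) use a factorial catalog, in which every combination of feature values is a product. Their problem is NP-hard even when all customers buy online. Lo and Topaloglu (2022) arrange the features in a tree and solve that case exactly in polynomial time. In both models, seeing a feature shifts every customer's utility by the same known amount. Lo and Topaloglu note that this departs from the single-product omnichannel literature, where inspection reveals a private valuation.

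We let the shift vary across customers. The result is a random-coefficients logit model with exponentially many customer types and, in a factorial catalog, exponentially many products. We ask which of the two catalog structures still allows a nearly optimal display to be computed efficiently.

### 1.1. Our Contributions

Call a display *$\epsilon$-optimal* if its expected revenue is within $\epsilon\bar\pi$ of the optimum, where $\bar\pi$ is the largest product revenue. This yields a multiplicative guarantee whenever the optimum is a constant fraction of $\bar\pi$. That is the case, for example, if revenue ratios are bounded and some feasible display sells with constant probability. Let $\Lambda$ be the input length.

**Factorial catalogs.** Suppose all customers buy online and each feature class has at most $K$ values. For fixed $\epsilon$ and any display capacity, we find an $\epsilon$-optimal display in time polynomial in $\Lambda$ and $2^K$ (Theorem 2). The number of classes is arbitrary, and we impose no moment or shape conditions on the distributions.

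With both online and in-store buyers, we obtain the same guarantee among displays made of a fixed number of disjoint factorial blocks (Theorem 3). If the capacity is a fixed number, this covers all feasible displays and needs no bound on $K$.

**Limits of these guarantees.** Under ETH, the dependence on $K$ cannot be reduced to $2^{o(K)}$ (Proposition 1). Unless P = NP, no constant multiplicative guarantee holds for all instances, even when $K=2$ (Proposition 2).

**Features trees.** Under ETH, there is a constant $\epsilon_0>0$ for which no polynomial-time algorithm finds an $\epsilon_0$-optimal display on a features tree. Even time $\Lambda^{O((\log\Lambda)^{1-c})}$ is insufficient for every $c\in(0,1)$ (Theorem 4). This holds for binary trees with only online customers and revenues in $\{1,2,3\}$.

The positive results rest on a general covering theorem (Theorem 1). Its running time has a large exponent, so our results classify tractability and do not provide a practical implementation.

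### 1.2. Literature Review

The closest papers are Lo and Topaloglu (2022) and Dzyabura and Jagabathula (2018). Both give fully polynomial-time approximation schemes for deterministic multipliers. When some customers buy in the store, the latter paper fixes the class size and restricts the display to one factorial block. Theorem 3 covers that setting with private fit. Gao and Su (2017) and Gu and Liu (2013) study privately revealed valuations with one or two products. Bell et al. (2018) give empirical evidence on the informational role of showrooms.

Assortment optimization under general mixtures of logits is hard to approximate, although a fixed number of types is tractable (Désir et al. 2022). Designing even one product from its attributes is NP-hard for general heterogeneous customers (Kohli and Krishnamurti 1989, Akçakuş and Mišić 2021). Bowers et al. (2025) give an approximation scheme for explicitly listed products with independent utilities. Like them, we guess quantiles and then run a dynamic program. Our products share random utility terms, so their result does not apply.

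Our covering theorem builds on Li and Yuan (2013), who enumerate a few heavy random variables and summarize the rest by an additive signature justified by Poisson approximation. Their method relaxes the threshold on the sum. In our problem, an error of a fixed fraction of the utility range can change a purchase probability from nearly zero to nearly one. For stochastic knapsack, De (2018) avoids this relaxation for restricted distributions, and De et al. (2025) avoid it in general at the cost of a larger overflow probability. Daskalakis and Papadimitriou (2015) construct covers for sums of indicators.

Combining anti-concentration with infinitely divisible approximations goes back to Kolmogorov (1956), and our operator argument follows Le Cam (1960). We combine these ideas with a quantile summary of the large jumps to obtain a signature of constant dimension. Our lower bound for trees borrows the idea of splitting a formula into pieces of square-root size from reductions such as that of Aaronson et al. (2014).

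### 1.3. Organization

Section 2 defines the model, and Section 3 proves the covering theorem. Section 4 treats factorial catalogs, and Section 5 treats features trees. Section 6 gives extensions, and Section 7 concludes. The proofs of Propositions 1 and 2 are in Appendix A.

## 2. The Model

There are $n$ products, all offered online. Product $i$ has feature set $A(i)$, initial weight $w_i>0$ and revenue $\pi_i\ge0$. The retailer displays an assortment $S$ with $|S|\le C$, where the capacity $C$ is either written in unary or infinite. Set $x_k=1$ if some product in $S$ has feature $k$, and $x_k=0$ otherwise.

Each customer has a positive random multiplier $\delta_k$ for each feature $k$. The multipliers are independent, and each distribution is given as a finite list. All input numbers are rational. After visiting the store, the customer assigns product $i$ the weight
$$v_i(S)=w_i\prod_{k\in A(i)}\delta_k^{x_k}.$$

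The no-purchase option has weight one. A fraction $q\in[0,1]$ of the customers choose from the whole catalog, and the others choose from $S$. The expected revenue is
$$\Pi(S)=q\,\mathbb E\left[\frac{\sum_{i}\pi_iv_i(S)}{1+\sum_{i}v_i(S)}\right]+(1-q)\,\mathbb E\left[\frac{\sum_{i\in S}\pi_iv_i(S)}{1+\sum_{i\in S}v_i(S)}\right].$$
Following Lo and Topaloglu, we call $q=1$ the *showroom setting* and arbitrary $q$ the *general setting*. We consider two catalog structures.

* In a **features tree**, products are the leaves of a rooted tree, and $A(i)$ consists of leaf $i$ and its ancestors.
* In a **factorial catalog**, the features form disjoint classes $F_1,\dots,F_L$, each with at most $K$ values. Every choice of one value per class is a product. The input gives each value $k$ a weight $w_k>0$ and a margin $r_k\ge0$. Then $w_i=\prod_{k\in A(i)}w_k$ and $\pi_i=\sum_{k\in A(i)}r_k$.

For the lower bounds, it is convenient to remove the logit noise. In a *noise-free instance*, initial utilities are integers, and each seen feature adds an integer random shock. The no-purchase utility is zero. The customer chooses uniformly among the alternatives of highest utility.

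**Claim 1.** *Replace every initial utility or shock $u$ in a noise-free instance by the weight or multiplier $2^{\Gamma u}$. The expected revenue of each display changes by at most $n2^{-\Gamma}\bar\pi$.*

*Proof.* Given the shocks, each alternative that is not a maximizer has at most $2^{-\Gamma}$ times the weight of a maximizer. There are at most $n$ such alternatives, and all maximizers have equal weight. □

We use ETH in the form that 3SAT with $m$ clauses cannot be solved in time $2^{o(m)}$ (Impagliazzo et al. 2001).

## 3. Covering the Distributions of a Sum

In a factorial catalog, each class contributes an independent random vector to a sum that determines revenue. The display determines the distribution of each contribution. We first study this structure abstractly.

Consider a directed acyclic graph with a source and a sink, with parallel arcs allowed. Each arc $e$ carries an independent random vector $X_e\in\{-M,\dots,M\}^d$, whose rational distribution is listed explicitly. Let $N$ be the length of this input. For a source-sink path $P$, let $X_P=\sum_{e\in P}X_e$. Define
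$$\operatorname{dist}(P,P')=\sup_{x}\,\bigl|\Pr(X_P\le x)-\Pr(X_{P'}\le x)\bigr|,$$
where inequalities between vectors are coordinatewise. We seek a short list of paths that comes within distance $\epsilon$ of every path.

The construction uses rational parameters $A\ge1$ and $\eta,\gamma\in(0,1)$, chosen at the end. Put $\bar A=dA+1$. We write $\|\cdot\|$ for the maximum norm and $\mathbb E[Z;\mathcal E]$ for $\mathbb E[Z\mathbf 1_{\mathcal E}]$. Constants in $O(\cdot)$ are absolute.

### 3.1. The Signature of a Path

Fix a target path $P$. We define scales, heavy arcs and thresholds from $P$. The algorithm will enumerate all possibilities for these three objects.

**Scales.** Let $c_e$ be a vector of coordinatewise integer medians of $X_e$, and set
$$Q_j(h)=\sum_{e\in P}\mathbb E\min\{(X_{ej}-c_{ej})^2/h^2,\,1\}.$$
Let $h_j$ be the smallest number in $\{1,2,4,\dots\}$ with $Q_j(h_j)\le A$. Then $h_j\le4M\sqrt N$.

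We use the concentration inequality of Esseen (1968); see also Petrov (1995, Chapter 2). If $\xi_1,\dots,\xi_t$ are independent real random variables with independent copies $\xi_i'$, then every interval $I$ of length $h$ satisfies
$$\Pr\Bigl(\sum_i\xi_i\in I\Bigr)=O\Bigl(\Bigl[\sum_i\mathbb E\min\{(\xi_i-\xi_i')^2/h^2,1\}\Bigr]^{-1/2}\Bigr).\tag{1}$$

**Lemma 1.** *If $h_j>1$, then $\Pr(|X_{Pj}-x|\le h_j)=O(A^{-1/2})$ for every $x$.*

*Proof.* By minimality of $h_j$, we have $Q_j(h_j)\ge Q_j(h_j/2)/4>A/4$. Given $X_{ej}$, an independent copy lies weakly on the opposite side of the median with probability at least $1/2$. Hence the bracketed sum in (1), at $h=h_j$, is at least $A/8$. Apply (1) to two intervals of length $h_j$. □

**Heavy arcs.** With coordinatewise division by $h=(h_1,\dots,h_d)$, define for every arc
$$Y_e=(X_e-c_e)/h,\qquad p_e=\mathbb E\min\{\|Y_e\|^2,1\},\qquad b_e=\mathbb E[Y_e;\|Y_e\|\le1].$$
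Let $Z_e=Y_e-b_e$ and $a_e=c_e/h+b_e$, so that $X_e/h=a_e+Z_e$. Jensen's inequality gives $\|b_e\|^2\le p_e$. Since $\|Z_e\|^2\le2\|Y_e\|^2+2\|b_e\|^2$, we have
$$\mathbb E\min\{\|Z_e\|^2,1\}\le4p_e,\qquad \mathbb E[\|Z_e\|^2;\|Y_e\|\le1]\le4p_e.\tag{2}$$
An arc is *heavy* if $p_e>\eta$ and *light* otherwise. Because $\sum_{e\in P}p_e\le dA$, the target has at most $dA/\eta$ heavy arcs.

**Thresholds.** Let $\nu_e$ be the law of $Z_e$ restricted to $\{\|z\|>\eta\}$. Let $\nu_P$ be the sum of these measures over the light arcs of $P$. By (2), its total mass is at most $4\bar A/\eta^2$.

Let $V_j$ contain $-\infty$ and every value taken by coordinate $j$ of any $Z_e$ in the graph. Split $V_j$ into consecutive runs on which $\lfloor\nu_P\{z_j\le v\}/\gamma\rfloor$ is constant. Let $T_j$ contain the first and last element of each run. Then $|T_j|=O(\bar A/(\eta^2\gamma))$.

The *signature* of a light arc is the vector with entries
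$$a_e,\quad p_e,\quad\mathbb E[Z_e;\|Z_e\|\le\eta],\quad\mathbb E[Z_eZ_e^\top;\|Z_e\|\le\eta],\quad\bigl(\nu_e\{z\le t\}\bigr)_{t\in T_1\times\dots\times T_d}.$$
The signature of a path is the sum over its light arcs. A path $P'$ *matches* $P$ if the two have the same heavy arcs and their signatures differ by at most $\gamma$ in every entry. In that case, the sum of $p_e$ over the light arcs of either path is at most $\bar A$.

**Lemma 2.** *If $P'$ matches $P$, then $|\nu_P\{z\le x\}-\nu_{P'}\{z\le x\}|\le(d+1)\gamma$ for every $x$. The same bound holds for the total masses.*

*Proof.* Take the largest element of $V_j$ that is at most $x_j$, and let $t_j^-$ and $t_j^+$ be the ends of its run. Both measures satisfy
$$\nu\{z\le t^-\}\le\nu\{z\le x\}\le\nu\{z\le t^+\}.$$
For $\nu_P$, the outer terms differ by at most $d\gamma$. Each outer term changes by at most $\gamma$ when $P$ is replaced by $P'$. Taking $x$ large gives the statement on total masses. □

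### 3.2. Comparing and Enumerating Paths

Fix a smooth nonincreasing function $\psi$ that equals one on $(-\infty,0]$ and zero on $[1,\infty)$. A *test function* has the form $f(s)=\prod_j\psi(s_j-y_j)$ for some $y\in\mathbb R^d$.

Let $\|g\|_{(r)}$ be the largest supremum norm among $g$ and its partial derivatives of order at most $r$. Every test function has $\|f\|_{(4)}=O(1)$.

**Lemma 3.** *If $P'$ matches $P$, then every test function satisfies*
$$|\mathbb Ef(X_P/h)-\mathbb Ef(X_{P'}/h)|=O(d^4\bar A\eta+d^2\gamma).$$

*Proof.* Conditioning on the common heavy arcs only translates $f$, so we may assume that all arcs are light. Define
$$(\Delta_eg)(s)=\mathbb Eg(s+Z_e)-g(s).$$
These bounded operators commute with each other and with differentiation. The exponential of any nonnegative combination of them averages translates of $g$ under a compound Poisson law. It is therefore a contraction in the supremum norm, as is $I+\Delta_e$.

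*Step 1: Replace each sum by a compound Poisson sum.* We have
$$\mathbb E[Z_e;\|Y_e\|\le1]=b_e\Pr(\|Y_e\|>1),$$
which has norm at most $p_e$. On the event $\|Y_e\|\le1$, expand $g$ to first order and bound the remainder by (2). The complementary event has probability at most $p_e$. Thus
$$\|\Delta_eg\|_{(0)}\le(d+2d^2+2)\,p_e\|g\|_{(2)}.$$
Applying this bound to $f$ and its derivatives, and then to $\Delta_ef$, gives $\|\Delta_e^2f\|_{(0)}=O(d^4p_e^2)$. The identity
$$\exp(\Delta_e)-I-\Delta_e=\int_0^1(1-t)\exp(t\Delta_e)\Delta_e^2\,dt$$
gives the same bound for $(\exp(\Delta_e)-I-\Delta_e)f$.

Put $\mathcal A=\sum_{e\in P}\Delta_e$ and $a=\sum_{e\in P}a_e$. By independence, $\mathbb Ef(X_P/h)=\bigl(\prod_{e\in P}(I+\Delta_e)f\bigr)(a)$. Replace the factors by their exponentials one at a time. Since $\sum_{e\in P}p_e^2\le\eta\bar A$, we obtain
$$|\mathbb Ef(X_P/h)-(\exp(\mathcal A)f)(a)|=O(d^4\bar A\eta).\tag{3}$$
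The same holds for $P'$, with $\mathcal A'$ and $a'$ defined analogously.

*Step 2: Compare $\mathcal A$ and $\mathcal A'$.* Let $\mu$ and $\Sigma$ be the first-moment and second-moment parts of the signature of $P$. A second-order expansion on $\|Z_e\|\le\eta$, together with (2), gives
$$\mathcal Af(s)=\nabla f(s)\cdot\mu+\tfrac12\langle\nabla^2f(s),\Sigma\rangle+\int\bigl(f(s+z)-f(s)\bigr)\nu_P(dz)+O(d^3\bar A\eta).$$
The same formula holds for $P'$. Its first two terms differ from those for $P$ by $O(d^2\gamma)$.

For the integral, let $\zeta_1,\dots,\zeta_d$ be independent with $\Pr(\zeta_j\ge u)=\psi(u)$. Then $f(s+z)=\Pr(z\le y-s+\zeta)$. By Lemma 2, the two integrals differ by at most $2(d+1)\gamma$. Hence
$$\|(\mathcal A-\mathcal A')f\|_{(0)}=O(d^3\bar A\eta+d^2\gamma).\tag{4}$$

*Step 3: Compare the compound Poisson sums.* Since
$$\exp(\mathcal A)-\exp(\mathcal A')=\int_0^1\exp\bigl(t\mathcal A+(1-t)\mathcal A'\bigr)(\mathcal A-\mathcal A')\,dt,$$
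the bound in (4) also applies to $(\exp(\mathcal A)-\exp(\mathcal A'))f$. Moving the evaluation point from $a$ to $a'$ costs $O(d\gamma)$. Combining these bounds with (3) proves the lemma. □

**Theorem 1.** *For $\epsilon\in(0,1/2]$, one can compute in time $(NM)^{(d/\epsilon)^{O(d)}}$ a list of source-sink paths such that every source-sink path is within distance $\epsilon$ of a listed path.*

*Proof.* We first bound the distance between matching paths. It suffices to consider integer $x$. Define
$$f^+(s)=\prod_j\psi\Bigl(\frac{s_j-x_j}{h_j}\Bigr),\qquad f^-(s)=\prod_j\psi\Bigl(\frac{s_j-x_j}{h_j}+\mathbf 1\{h_j>1\}\Bigr).$$
On integer vectors, $f^-(s)\le\mathbf 1\{s\le x\}\le f^+(s)$. The two functions agree unless $|s_j-x_j|\le h_j$ for some $j$ with $h_j>1$. By Lemma 1, their expectations under $X_P$ differ by $O(dA^{-1/2})$. Both are test functions of $s/h$, so Lemma 3 gives
$$\operatorname{dist}(P,P')=O(dA^{-1/2}+d^4\bar A\eta+d^2\gamma).$$
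Choose $A=\Theta(d^2/\epsilon^2)$, then $\eta=\Theta(\epsilon/(d^4\bar A))$ and $\gamma=\Theta(\epsilon/d^2)$, so that this is at most $\epsilon$.

The algorithm enumerates the scales, the set of heavy arcs used, and the threshold sets. There are $(NM)^{(d/\epsilon)^{O(1)}}$ guesses. For each guess, it deletes the other heavy arcs and rounds every signature entry down to a multiple of $\gamma/N$.

It then processes the nodes in topological order. A state consists of a node, the number of heavy arcs used so far, and the sum of the rounded signatures. It keeps one partial path per reachable state and lists all paths kept at the sink.

A signature has $(d/\epsilon)^{O(d)}$ entries, and each rounded sum has $O(N^2M/\gamma)$ possible values. This gives the running time. Under the guess belonging to $P$, some listed path has the same final state as $P$. That path uses all the guessed heavy arcs, and its signature is within $\gamma$ of that of $P$. It therefore matches $P$. □

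## 4. Factorial Catalogs

Scale the margins so that $\bar\pi=1$. Let $J=\min\{2^K,K^C\}$, which bounds the number of nonempty subsets of a class with at most $C$ values.

To connect revenue with Theorem 1, define
$$\phi(y_1,\dots,y_t,z)=\frac{\min\{1,\max\{0,-z\}\}}{1+\sum_{j=1}^te^{y_j}}.$$
This function is 1-Lipschitz in each coordinate. If $G_0,\dots,G_t$ are standard Gumbel variables and $V$ is uniform on $[0,1]$, all independent, then
$$\phi(y,z)=\Pr\bigl(y_j\le G_0-G_j\text{ for all }j,\ z\le-V\bigr).\tag{5}$$
Condition on $G$ and $V$ in (5). It follows that if two random vectors have distribution functions within $\epsilon$ of each other, then their expectations of $\phi$ are within $\epsilon$. This remains true after scaling by a positive number or discarding coordinates.

### 4.1. Showroom Setting

A nonempty display reveals a set $H_\ell\subseteq F_\ell$ in each class, with $1\le|H_\ell|\le C$. Conversely, any such family is revealed by $\max_\ell|H_\ell|$ products: list the values of each $H_\ell$, repeating values as needed. We may therefore choose the sets separately.

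Define
$$W_\ell=\sum_{k\in F_\ell}w_k\delta_k^{x_k},\qquad N_\ell=\sum_{k\in F_\ell}r_kw_k\delta_k^{x_k},\qquad U=\sum_\ell\ln W_\ell,\qquad R=\sum_\ell\frac{N_\ell}{W_\ell}.$$
Expanding the product over classes gives $\sum_iv_i=e^U$ and $\sum_i\pi_iv_i=e^UR$, with $R\in[0,1]$. Hence the online expected revenue is
$$\mathbb E\,\phi(-U,-R).\tag{6}$$

**Theorem 2.** *In the showroom setting with a factorial catalog, an $\epsilon$-optimal display can be computed in time $(\Lambda J)^{(1/\epsilon)^{O(1)}}$ for any $\epsilon\in(0,1/2]$. For fixed $\epsilon$, this is polynomial if $K=O(\log\Lambda)$ or if $C$ is fixed.*

*Proof.* Create nodes $0,\dots,L$, with one arc from $\ell-1$ to $\ell$ for each choice of $H_\ell$. This arc contributes the vector $(-\ln W_\ell,-N_\ell/W_\ell)$, of dimension $d=2$. Put $\tau=\epsilon/(4dL)$.

We compute a rounded version of each arc's distribution. Add the terms of $W_\ell$ and $N_\ell$ one feature at a time. After each addition, round each positive running sum up to a power of $1+\tau/(10K)$. There are polynomially many possible pairs of rounded sums, so their joint law can be computed by dynamic programming.

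In every realization, both sums have relative error at most $e^{\tau/10}-1$. Since $N_\ell/W_\ell\le1$, each coordinate of the contribution has error at most $\tau/5$. Rounding to multiples of $\tau$ gives an integer vector $X_e$ such that $\tau X_e$ is within $\tau$ of the true contribution in each coordinate. Its range is polynomial in $\Lambda$ and $1/\epsilon$, because $|\ln W_\ell|=O(\Lambda)$.

The surrogate revenue $\mathbb E\phi(\tau X_P)$ is within $dL\tau=\epsilon/4$ of the true revenue for every path. Apply Theorem 1 with accuracy $\epsilon/4$. By (5), some listed path has surrogate revenue within $\epsilon/4$ of that of the best nonempty display.

Evaluate the surrogate revenue of every listed path and of the empty display to within $\epsilon/8$, using convolution. Return the best. The losses from the two uses of the surrogate, the cover, and the evaluation total at most $\epsilon$. □

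### 4.2. General Setting

In-store revenue depends on the displayed products themselves. A *block* is an assortment $H_1\times\dots\times H_L$ with nonempty $H_\ell\subseteq F_\ell$. A single product is a block. So is a line that offers every combination of selected values.

Consider $B$ disjoint blocks, where block $b$ uses $H_{\ell b}$ in class $\ell$. Define $W_{\ell b}$ and $N_{\ell b}$ as before, but summing only over $H_{\ell b}$. Let
$$U_b=\sum_\ell\ln W_{\ell b},\qquad R_b=\sum_\ell N_{\ell b}/W_{\ell b},\qquad U_0=0.$$
The in-store expected revenue is
$$\mathbb E\left[\frac{\sum_{b=1}^BR_be^{U_b}}{\sum_{b=0}^Be^{U_b}}\right]=\sum_{b=1}^B\mathbb E\,\phi\bigl((U_{b'}-U_b)_{b'\in\{0,\dots,B\}\setminus\{b\}},\,-R_b\bigr).\tag{7}$$

**Theorem 3.** *Consider a factorial catalog and any $q\in[0,1]$. Among displays with at most $C$ products that are unions of at most $B$ disjoint blocks, an $\epsilon$-optimal display can be computed in time $(\Lambda J)^{(B/\epsilon)^{O(B^2)}}$ for any $\epsilon\in(0,1/2]$. The display is returned as a list of blocks.*

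*Proof.* We treat each number of blocks and the empty display separately, so assume there are exactly $B$ blocks.

An arc in layer $\ell$ chooses $(H_{\ell1},\dots,H_{\ell B})$, giving at most $J^B$ arcs per node. Two blocks are disjoint exactly when their value sets are disjoint in some class. A node records which pairs of blocks have already been separated in this way. If $C$ is finite, it also records the partial size $\prod_{\ell'\le\ell}|H_{\ell'b}|$ of each block, and we discard nodes with a size above $C$.

Join a last-layer node to the sink, by an arc with zero contribution, if all pairs are separated and the capacity is respected. The paths now represent exactly the feasible displays.

Every argument in (6) and (7) is a sum of contributions from individual classes. Concatenating the arguments gives dimension $d=B(B+1)+2$. Compute the rounded arc distributions as in Theorem 2, tracking $2B+2$ running sums jointly. Apply Theorem 1 with accuracy $\epsilon/(4(B+1))$. There are $B+1$ terms of the form (5), so the same error calculation completes the proof. □

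Taking $B=C$ gives the following consequence. Its case $q=0$ is the problem of designing a line of at most $C$ products under independent random part-worths.

**Corollary 1.** *For fixed $C$ and $\epsilon$, an $\epsilon$-optimal display among all displays with at most $C$ products can be computed in polynomial time for factorial catalogs, for arbitrary $q$, $K$ and $L$.*

### 4.3. Limits of the Approximation Scheme

The next two propositions show that the exponential dependence on $K$ and the additive error are both necessary. They are proved in Appendix A.

**Proposition 1.** *Under ETH, no algorithm finds a $\frac12$-optimal display for factorial catalogs in time $2^{o(K)}\Lambda^{O(1)}$. This holds in the showroom setting with unit revenues, when the capacity is part of the input.*

**Proposition 2.** *Unless P = NP, no polynomial-time algorithm always obtains a positive constant fraction of the optimal revenue for factorial catalogs. This holds in the showroom setting with unit revenues, $K=2$ and $C=1$.*

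## 5. Features Trees

We now show that Theorem 2 has no counterpart for trees under ETH. In our construction, each level of the tree checks that the displays below it agree on one part of a truth assignment. Notation introduced in this section is local to it.

We use the nearly linear form of the PCP theorem (Dinur 2007). There are a constant $\alpha>0$ and a polynomial-time reduction from 3SAT formulas with $m_0$ clauses to formulas with $m=m_0(\log m_0)^{O(1)}$ clauses, with the following property. A satisfiable input gives a satisfiable output. For an unsatisfiable input, every assignment violates at least $\alpha m$ output clauses.

### 5.1. Construction

Suppose the output formula has $s\le3m$ variables, each appearing in some clause. Split them into $T=\lceil\sqrt s\rceil$ nonempty *parts*, each of size at most $T$. Let $m_a$ be the number of clauses that touch part $a$, so that $m\le\sum_am_a\le3m$.

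Give each pair consisting of a part and an assignment to it a distinct *code* in $\{1,\dots,H\}$, where $H=T2^T$. A *label* of a clause assigns all variables in the parts that the clause touches, in a way that satisfies the clause.

Let $\lambda\le1/28$ be a small constant whose reciprocal is an integer. Set
$$D=\lambda^{-2},\qquad\theta=\lambda^3,\qquad W=4H+3.$$
We build a noise-free instance.

**Groups.** A *group* for a clause has type $t\in\{1,2\}$. It is a vertex with the following leaves as children.

* There is one *label product* of revenue $t$ for each label. When displayed, it draws one of the clause's parts uniformly at random. Its *score* is the code of the label's assignment to that part, multiplied by an independent sign. The sign is positive with probability $1/3$.
* There is one *anchor* of revenue $t+1$. When displayed, it has score zero with probability $1/2$ and is absent otherwise.

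Undisplayed products are absent. A product with score $X$ has local utility $2X+t+2H\in[1,W-1]$. Higher scores thus win, and type 2 beats type 1 at equal scores. An absent product has local utility $-(T+1)^2W$. We implement this by giving each leaf that initial utility and letting its own shock supply the difference.

**The tree.** A *unit* is a vertex with shock zero whose children are $2m$ groups, one for each clause and type. Units have level zero. For $a=1,\dots,T$, a level-$a$ vertex has $D$ children of level $a-1$. The root has level $T$.

For a level-$a$ vertex $v$, let $\mathcal G_v$ be the set of groups below $v$ whose clauses touch part $a$. Its size is $n_a=2m_aD^a$.

**Internal shocks.** For each part $a$ touched by its clause, a group is *active at $a$* with probability $\lambda/n_a$. These events are mutually exclusive. Its shock is $(a-T-1)W$ when active at $a$, and $-(T+1)W$ when inactive.

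A level-$a$ vertex *jumps* with probability $\theta m_a/(mD^{T-a})$. Its shock is $(T+1-a)W$ if it jumps, and zero otherwise.

The jumps along a path total at most $T^2W$, so absent products are never purchased. Every other product is displayed, so all its ancestors are seen. We may therefore treat every internal shock as applied, whatever the display.

### 5.2. Analysis

Let $\rho(g)$ be the expected revenue of the present product with highest local utility in group $g$, or zero if none is present. Define $\rho(g,g')$ in the same way for two groups together, using independent copies if $g=g'$. Set
$$\Phi(S)=\sum_{a=1}^T\frac{m_a}{m}\,\mathbb E_{v,g,g'}\Bigl[(\lambda-\lambda^2)\rho(g)+\frac{\lambda^2}{2}\rho(g,g')\Bigr].$$
In term $a$, the vertex $v$ is uniform on level $a$, and $g,g'$ are independent and uniform in $\mathcal G_v$.

**Lemma 4.** *Every display satisfies $\Pi(S)/\theta=\Phi(S)+O(\lambda^3)$, with an absolute constant.*

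*Proof.* Without a jump, every product has negative utility. The jump probabilities sum to at most $3\theta$. Hence
$$\Pi(S)=\sum_v\Pr(v\text{ jumps})\,\Pi_v+O(\theta^2),$$
where $\Pi_v$ is the expected revenue given that only $v$ jumps.

Let $v$ have level $a$. A present product below $v$ whose group is active at $b$ has utility $(b-a)W$ plus its local utility. This is positive if $b\ge a$ and negative otherwise. All other products have negative utility.

The expected number of groups below $v$ that are active at some $b>a$ is
$$\sum_{b>a}\lambda D^{a-b}=O(\lambda^3).$$
We can thus ignore these groups at a cost of $O(\lambda^3)$.

The number of groups below $v$ active at $a$ is binomial with parameters $n_a\ge\lambda^{-2}$ and $\lambda/n_a$. It equals one with probability $\lambda-\lambda^2+O(\lambda^3)$, two with probability $\lambda^2/2+O(\lambda^3)$, and more with probability $O(\lambda^3)$. Given their number, the active groups are uniform. Replacing a distinct pair by two independent draws costs $O(\lambda^2/n_a)$. Summing over $v$ proves the lemma. □

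Call a group *valid* if its anchor and exactly one of its label products are displayed.

**Lemma 5.** *Making an invalid group valid never decreases $\Phi$.*

*Proof.* With the anchor and $j\ge1$ label products displayed, the anchor wins when it is present and all signs are negative. Thus $\rho(g)=t+\frac12(2/3)^j$. With only the anchor, $\rho(g)=(t+1)/2\le t$. Without the anchor, $\rho(g)\le t$. Making the group valid therefore raises $\rho(g)$ by at least $1/9$.

Fix a level-$a$ vertex $v$ whose set $\mathcal G_v$ contains this group. Given $v$, the first term in the bracket rises in expectation by at least $(\lambda-\lambda^2)/(9n_a)$. The group appears in the random pair with probability at most $2/n_a$, so the second term falls by at most $3\lambda^2/n_a$. The net change is nonnegative because $\lambda\le1/28$. □

**Lemma 6.** *There is a number $\Phi^*$, computable in time polynomial in the size of the tree, with the following properties. If the formula is satisfiable, some display has $\Phi(S)=\Phi^*$. If every assignment violates at least $\alpha m$ clauses, every display has $\Phi(S)\le\Phi^*-\alpha\lambda^2/324$.*

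*Proof.* By Lemma 5, we may assume that all groups are valid. Then $\rho(g)=t+1/3$. The best score in a group is its drawn code, zero, or the negative of that code, each with probability $1/3$.

When two groups compete, an anchor wins exactly when the larger score is zero. This has probability $(2/3)^2-(1/3)^2=1/3$. Two groups of the same type $t$ thus earn $t+1/3$.

For groups of types 1 and 2, with best scores $X_1$ and $X_2$, symmetry gives
$$\rho(g,g')=\frac43+\Pr(X_2\ge X_1)=\frac43+\frac12+\frac1{18}+\frac19\Pr(\text{the drawn codes are equal}).$$

Let $d_v$ be the probability that a uniform type-1 group and a uniform type-2 group in $\mathcal G_v$ draw the same part but different assignments to it. The probability of drawing the same part does not depend on the labels. A random pair has different types with probability $1/2$. Therefore
$$\Phi(S)=\Phi^*-\frac{\lambda^2}{36}\sum_a\frac{m_a}{m}\,\mathbb E_vd_v,\tag{8}$$
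where $\Phi^*$ is the explicit sum of the terms that do not depend on the labels. Labels taken from a satisfying assignment give $d_v=0$ for all $v$.

For the second statement, let $v$ have level $a$. Let $\sigma_v$ be the most common assignment to part $a$ among the type-2 groups in $\mathcal G_v$. Let $e_v$ be the fraction of these groups that disagree with $\sigma_v$. Any fixed assignment disagrees with at least this fraction. Two groups in $\mathcal G_v$ both draw part $a$ with probability at least $1/9$, so $d_v\ge e_v/9$.

The ancestors of each unit define a full truth assignment through their $\sigma_v$. It violates at least $\alpha m$ clauses. In that unit, the type-2 group of each violated clause must disagree with some ancestor. Counting disagreements over all $D^T$ units gives
$$\sum_a\ \sum_{v\text{ at level }a}e_v\,m_aD^a\ge\alpha mD^T.$$
Equivalently, $\sum_a(m_a/m)\,\mathbb E_ve_v\ge\alpha$. Substituting into (8) proves the lemma. □

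**Theorem 4.** *Assume ETH. There is a constant $\epsilon_0>0$ such that, for every $c\in(0,1)$, no algorithm finds an $\epsilon_0$-optimal display on a features tree in time $\Lambda^{O((\log\Lambda)^{1-c})}$. This holds in the showroom setting with a binary tree, no capacity limit, and revenues in $\{1,2,3\}$.*

*Proof.* Make the tree binary by inserting features with shock zero. Apply Claim 1 with $\Gamma=O(\log n)$ large enough that revenues change by at most $\theta\lambda^3$. By Lemma 4, there is an absolute constant $\kappa$ such that every display satisfies
$$|\Pi(S)/\theta-\Phi(S)|\le\kappa\lambda^3.$$
Fix $\lambda$ so that $(2\kappa+1)\lambda<\alpha/324$, and put $\epsilon_0=\theta\lambda^3/3$.

If the formula is satisfiable, any $\epsilon_0$-optimal display satisfies
$$\Phi(S)\ge\Phi^*-(2\kappa+1)\lambda^3>\Phi^*-\alpha\lambda^2/324.$$
Otherwise, Lemma 6 rules out this inequality. We can compute $\Phi(S)$ in time polynomial in the size of the tree, so such a display decides satisfiability.

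The tree has $O(mD^T2^{3T})$ vertices, and all utilities have magnitude $2^{O(T)}$. Hence $\Lambda=2^{O(\sqrt m)}$. The stated running time would solve the original formula in time $2^{O(m^{1-c/2})}=2^{o(m_0)}$, contradicting ETH. □

Since expected revenue never exceeds $\bar\pi$, Theorem 4 also rules out a multiplicative polynomial-time approximation scheme under ETH.

## 6. Extensions

The proofs of Theorems 2 and 3 extend in three ways.

**Correlation within a class.** Independence inside a class was used only to compute the arc distributions. It can be dropped if each class's joint distribution is given as a list of scenarios. Different classes must remain independent.

**Customer segments.** Suppose there is a fixed number of segments, each with its own weights and multiplier distributions. Concatenate independent copies of their arc vectors. This multiplies the dimension by a constant, so the polynomial-time conclusions continue to hold. In particular, online and in-store customers may have different preferences.

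**Prices of feature values.** Suppose each value has a finite menu of prices, and its price determines $w_k$ and $r_k$. Let each arc also choose the prices in its class. For fixed $K$, this creates polynomially many arcs. We then obtain the same guarantees for joint display and pricing, with $\bar\pi$ equal to the largest attainable product revenue.

## 7. Conclusion

With a common reaction to each feature, the showroom problem is exactly solvable on a tree and NP-hard on a factorial catalog. With independent private reactions, factorial catalogs with small classes admit an additive approximation scheme, while trees admit none under ETH. In a factorial catalog, revenue depends on a fixed number of random sums, and their distribution has a short summary. A tree can make revenue depend on a different comparison at every level.

Our general-setting result requires a fixed number of products or blocks. We do not know whether an additive scheme exists for arbitrary large in-store assortments when classes are small. It would also be useful to identify distributional assumptions that give practical running times.

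## Appendix A: Proofs of Propositions 1 and 2

**Proof of Proposition 1.** Under ETH, one cannot decide in time $2^{o(K)}$ whether a graph with $K$ vertices and maximum degree three has an independent set of a given size $C\le K$ (Johnson and Szegedy 1999).

Add one-vertex edges until every vertex lies in exactly three edges, and number the edges $1,\dots,m$. Set
$$\eta=\frac1{Km},\qquad\beta=1+\eta,\qquad T=\frac{m+4}{\eta^2}.$$
Define $u_0=0$ and $u_e-u_{e-1}=\lceil T\beta^{C(m-e+1)}\rceil$. Since $\beta^{Cm}<3$, these integers are polynomial in $K$.

Create a class with one value for each vertex $k$. Its initial utility is zero. Its shock $\xi_k$ is supported on $\{u_0,\dots,u_m\}$, with
$$\Pr(\xi_k\le u_{e-1})=\beta^{-(m-e+1)+\mathbf 1\{k\in e\}},\qquad e=1,\dots,m.$$
These probabilities are nondecreasing in $e$ and at most one.

Suppose a set $H$ of exactly $C$ values is seen. Summing tail probabilities shows that the expected best utility in the class is
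$$u_m-T\sum_e\beta^{|e\cap H|}-\zeta_H,$$
where $\zeta_H\in[0,m]$ accounts for the ceilings. If $H$ contains $e(H)$ edges of the original graph, then
$$\sum_e\beta^{|e\cap H|}=m+3C\eta+\eta^2e(H).$$

Subtract the integer $u_m-T(m+3C\eta)-m-2$ from every initial utility. The expected best utility is now at least $2$ if $H$ is independent, and at most $-2$ otherwise. Seeing fewer values cannot help, because the shocks are nonnegative.

Use $L=4u_m^2$ independent copies of this class, with capacity $C$. Give margin one to the values of the first class and zero to all others. The best product's utility is the sum of the best utilities in the classes. Its variance is at most $Lu_m^2$.

By Chebyshev's inequality, the optimal noise-free revenue is at least $15/16$ if the independent set exists, and at most $1/16$ otherwise. Apply Claim 1 with error below $1/100$. The resulting input has length polynomial in $K$.

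A $\frac12$-optimal display then has noise-free revenue above $1/4$ exactly when the independent set exists. That revenue can be computed by convolution, so the proposed algorithm would contradict ETH. □

**Proof of Proposition 2.** For every $c\in(0,1]$, there is a constant $t$ for which the following problem is NP-hard to approximate within $c/2$: satisfy as many as possible of $m$ conjunctions, each on $t$ distinct Boolean variables. This follows from Chan (2016), by replacing each constraint with its mutually exclusive satisfying conjunctions.

Suppose there are $s$ variables, and number the literals $1,\dots,2s$. Put
$$Q=t(2s)^t+1,\qquad a_i=Q^t+\sum_{j=1}^ti^jQ^{j-1},\qquad a(I)=\sum_{i\in I}a_i.$$
For a set $T$ of $t$ literals, we have $tQ^t\le a(T)<(t+1)Q^t$. If $a(I)=a(T)$, then $|I|=t$. The base-$Q$ digits then show that $I$ and $T$ have the same first $t$ power sums. By Newton's identities, $I=T$.

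Let $\omega=c\,2^{-s}/(16m)$, taking $c$ rational, and let $\Theta=(t+1)Q^t$. Create a class for each variable, with its two literals as values. Literal $i$ has margin zero and initial utility zero. Its shock is $2a_i$ with probability $\omega^{a_i}$, and zero otherwise.

Add a class with a single value of margin one and initial utility $-1-2\sum_ia_i$. For each conjunction $T$, its shock raises this utility to $1-2a(T)$ with probability $\omega^{\Theta-a(T)}$. With the remaining probability, its shock is zero.

The empty display earns nothing in the noise-free instance. Displaying one product specifies a truth assignment. Let $I$ be the set of true literals with nonzero shocks. When the last class selects $T$, a purchase occurs exactly when $a(I)\ge a(T)$.

Each subset $I$ of the true literals has probability between $(1-s\omega)\omega^{a(I)}$ and $\omega^{a(I)}$. Equality $a(I)=a(T)$ requires $I=T$, which is possible exactly when $T$ is satisfied. The sets with $a(I)>a(T)$ have total probability at most $2^s\omega^{a(T)+1}$.

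Thus the noise-free revenue, divided by $\omega^\Theta$, is within $2m2^s\omega=c/8$ of the number of satisfied conjunctions. Apply Claim 1 with error at most $c\,\omega^\Theta/8$. For fixed $t$, all numbers have polynomial length.

Let $\mathrm{OPT}\ge1$ be the largest number of conjunctions that can be satisfied together. A display earning a fraction $c$ of the optimal revenue satisfies at least
$$c(\mathrm{OPT}-c/4)-c/4\ge c\,\mathrm{OPT}/2$$
conjunctions. Finding one in polynomial time would imply P = NP. □
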